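# Classification of Gaussian Data with Growing Spline Sieves: Limit Laws and Critical Sieve Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two stationary complex Gaussian processes are to be distinguished using spline estimates of their spectral densities, each computed from $n$ training samples. The densities are assumed positive and periodic, with square integrable derivatives. Schmid and O'Sullivan studied the estimation errors of the resulting test statistic for a fixed number $Q$ of splines. We determine the limit laws and the means of these errors for all $Q$ between a large constant and $n^{1-\varepsilon}$, when the exact likelihood is maximized over coefficients in a fixed positive interval. Under the true class, a weighted difference of chi-square variables is a valid approximation if and only if $Q=o(n^{2/3})$. Under the other class, the critical size is $n^{3/4}$ when the mean spectral ratio is at least $1/6$. The bounded estimates give an exponentially small classification error. For coefficients that are merely nonnegative and $Q^2\log n=o(n)$, the error probability lies between $\exp(-Cn\log Q/Q)$ and $\exp(-cn/Q)$, so a growing sieve in this range has error exponent zero.

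**Keywords:** Recognition, sieves, splines, maximum likelihood, Toeplitz matrices, increasing dimension, error exponents.

## 1. INTRODUCTION

A recognition system that learns its model from data pays for both approximation and estimation. In the method of sieves [11,15], one balances these costs by letting the number $Q$ of parameters grow with the record length $n$. The analysis of such a system therefore needs limit theorems that remain valid as $Q$ grows.

Schmid and O'Sullivan [18] decomposed the plug-in loglikelihood ratio for two Gaussian processes into approximation and estimation errors. Their Theorem 1 describes the estimation errors for fixed $Q$, under regularity hypotheses adapted from the theory of misspecified models [1,21]. A first order argument then leads them to the choice $Q\asymp n^{1/(2L+1)}$ for splines of order $L$.

The closest results in growing dimension concern independent observations. The condition $Q=o(n^{2/3})$ suffices for the chi-square approximation of the in-sample likelihood ratio in exponential families [17]. The same boundary was identified for tests on normal means in [12] and for logistic regression in [7]. For M-estimates over overlapping spline bases, first order representations are obtained in [6] under $Q^2/n\to0$, up to logarithms, with bounded coefficients when the loss is not convex. Second order expansions of the Kullback-Leibler risk in fixed dimension appear in [20]. Related questions are treated in [9] for local Whittle likelihood tests and in [13] for classification on large alphabets.

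This paper treats the exact, nonconcave likelihood of one dependent record, evaluated on an independent test vector. For periodic spectra and bounded coefficients, we extend all four parts of Theorem 1 of [18] to $Q_0\le Q\le n^{1-\varepsilon}$, and we correct the law in its first part. Consistency and nondegeneracy of the estimates are proved. The means contain an additional term of order $Q^2/n$, whose coefficient we compute for every spline order. This term determines the critical sieve sizes. We also show that, without bounds on the coefficients, the sieve growth proposed in [18] gives a subexponential error probability.

Section 2 gives the model. Section 3 states and proves the limit theorem. Section 4 bounds the probability of error, and Section 5 is a summary.

## 2. PROBLEM STATEMENT

Let $f_S\ne f_T$ be positive, absolutely continuous functions of period one with derivatives in $L^2$. Integrals are over $[-\frac12,\frac12]$. The training vectors $\mathbf S$ and $\mathbf T$ consist of $n$ consecutive samples of zero-mean, circular complex Gaussian stationary processes with these spectral densities. The test vector $\mathbf R$ has length $n$ and density $f_R$, equal to $f_S$ under $H_1$ and to $f_T$ under $H_2$. The three vectors are independent.

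Identify $v\in\mathbb C^n$ with the polynomial $\sum_{t=0}^{n-1}v_te^{2\pi it\lambda}$. Let $\mathcal P$ be the space of these polynomials and $P$ the orthogonal projection onto it. The Toeplitz matrix of $g$ is given by $\mathbf K(g)v=P(gv)$, and the loglikelihood is
$$l_{\mathbf x}(g)=-\mathbf x^\dagger\mathbf K(g)^{-1}\mathbf x-\log\det\mathbf K(g).$$
The pair $(f,\mathbf x)$ stands for either $(f_S,\mathbf S)$ or $(f_T,\mathbf T)$.

### 2.1. Spline sieve

Divide the circle into $Q$ cells of length $\mu=1/Q$. Let $\psi_1,\dots,\psi_Q$ be the periodic B-splines of a fixed order $L\ge1$, with $\sum\psi_k=1$. Denote their real span by $\mathcal V$, the orthogonal projection onto it by $\Pi$, and the kernel of $\Pi$ by $\Pi(\lambda,\lambda')$. Uniformly in $Q$ and $1\le p\le\infty$, the projection is bounded on $L^p$, and for $u=\sum u_k\psi_k$ (see [8,19])
$$\|u\|_p\asymp Q^{-1/p}\|(u_k)\|_{\ell^p},\qquad \|u\|_\infty\le CQ^{1/p}\|u\|_p,\qquad \Pi(\lambda,\lambda)\le CQ. \tag{1}$$

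Let $\mathcal F_\mu$ be the set of nonzero splines with nonnegative coefficients, as in [15,18]. Fix any numbers $\underline a,\overline a$ with $0<\underline a<f_S,f_T<\overline a$. Let $\mathcal B_\mu$ be the set of splines with coefficients in $[\underline a,\overline a]$. The estimate $\hat f$ is any measurable global maximizer of $l_{\mathbf x}$ over one of these sets.

Fix $\varepsilon\in(0,1)$ and assume throughout that $Q=Q(n)$ satisfies
$$Q_0\le Q\le n^{1-\varepsilon}. \tag{2}$$
Put $m=n/Q$. The sufficiently large constant $Q_0$ and the positive constants $c,C$ may depend on $f_S,f_T,L,\underline a,\overline a,\varepsilon$, but not on $n$ or $Q$. The letter $\eta$ denotes any bounded quantity that tends to zero as $Q\to\infty$, uniformly under (2).

Choose $\lambda_k$ in the support of $\psi_k$, and put
$$u^\circ=\sum_k f(\lambda_k)u_k\psi_k,\qquad f^0=\sum_k f(\lambda_k)\psi_k .$$
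The Cauchy-Schwarz inequality on each support gives $\|f-f^0\|_2\le C/Q$ and $\|f-f^0\|_\infty\le CQ^{-1/2}$.

### 2.2. Measures of the estimation performance

Let $t_i$ be the eigenvalues of $\mathbf K(g')^{-1}\mathbf K(g)$, and let $\phi(b)=b-\log(1+b)$. The relative entropy and the Bhattacharyya distance between the two Gaussian laws are
$$D(g\|g')=\sum_i\phi(t_i-1),\qquad d(g,g')=\sum_i\log\cosh(\tfrac12\log t_i).$$
They satisfy $2d\le D$. Let $\tilde f$ minimize $D(f\|\cdot)$ over $\mathcal F_\mu$. We work with this finite-$n$ minimizer and with finite-$n$ information matrices, whereas [18] uses their limits.

### 2.3. Test statistic

The system decides for $H_1$ when $\hat l=l_{\mathbf R}(\hat f_S)-l_{\mathbf R}(\hat f_T)$ is positive. Each of the two estimation errors in the decomposition of [18] has the form
$$\Delta=l_{\mathbf R}(\hat f)-l_{\mathbf R}(\tilde f).$$

For $u\in\mathcal V$ put $\ell(u)=n^{-1}l_{\mathbf x}(\tilde f+u^\circ)$ and $\bar\ell=E\ell$. Denote the $r$-th derivatives of $\bar\ell$ and $\ell-\bar\ell$ at zero by $\bar\ell^{(r)}$ and $\xi^{(r)}$. A subscript $R$ marks the same objects with $\mathbf R$ in place of $\mathbf x$. The $L^2$ inner product identifies linear forms with elements of $\mathcal V$, and bilinear forms with operators. Define
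$$J=-\bar\ell^{(2)},\qquad I=n\operatorname{Cov}\xi^{(1)},\qquad w=J^{-1}\bar\ell_R^{(1)},\qquad \sigma^2=\langle w,Iw\rangle .$$
Let $\{\zeta(k)\}$ and $\{\rho(k)\}$ be the eigenvalues of $J^{-1}I$ and $\bar\ell_R^{(2)}J^{-1}IJ^{-1}$, respectively.

## 3. LOGLIKELIHOOD DECOMPOSITION

### 3.1. Estimation error

Put $\omega=f_R/f$ and $\bar\omega=\int\omega$. Define
$$A=\frac1{Q^2}\int\Pi(\lambda,\lambda)^2,\qquad B=\frac1{Q^2}\iint\Pi(\lambda,\lambda')^3,\qquad \kappa=\Big(\bar\omega-\frac1{12}\Big)A+\Big(4\bar\omega-\frac23\Big)(A-B).$$
For an orthonormal basis $\{e_i\}$ of $\mathcal V$, we have $Q^2A=\sum_{i,j}\|e_ie_j\|_2^2$ and $Q^2B=\sum_{i,j}\|\Pi(e_ie_j)\|_2^2$. Hence $0\le B\le A$. Also $1\le A\le C$, by (1) and $\int\Pi(\lambda,\lambda)=Q$. Thus $\kappa$ is bounded, and $\kappa\ge\bar\omega-\frac1{12}>0$ whenever $\bar\omega\ge\frac16$.

**Theorem 1:** Under the assumptions of Section 2, let $\hat f$ maximize the likelihood over $\mathcal B_\mu$, and let $n\to\infty$ subject to (2).

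(i) If $f_R=f$, the Kolmogorov distance between $\Delta-E\Delta$ and $W-EW$ tends to zero, where
$$2W=\sum_{k=1}^Q\zeta(k)\Big[\frac{\sqrt5-1}2\,\chi^2_k-\frac{\sqrt5+1}2\,\chi^2_{Q+k}\Big] \tag{3}$$
and the $2Q$ chi-square variables are independent with one degree of freedom. If $Q\to\infty$, then $(\Delta-E\Delta)/\sqrt{3Q/2}\Rightarrow\mathcal N(0,1)$.

(ii) If $f_R=f$, then $\sum\zeta(k)=Q+O(1)$ and
$$E\Delta=-\frac12\sum_k\zeta(k)-(\kappa+\eta)\frac{Q^2}n,\qquad \kappa\ge\frac{11}{12}.$$
The Kolmogorov distance between $\Delta$ and $W$ tends to zero if and only if $Q=o(n^{2/3})$.

(iii) If $f_R\ne f$, then $\sigma^2=\int(\omega-1)^2+\eta$ and $(\Delta-E\Delta)/(\sigma\sqrt n)\Rightarrow\mathcal N(0,1)$.

(iv) If $f_R\ne f$, then $\sum\rho(k)=(1-2\bar\omega+\eta)Q$ and
$$E\Delta=\frac12\sum_k\rho(k)-(\kappa+\eta)\frac{Q^2}n+O\big(Q^{(1+\varepsilon)/2}\big).$$
The convergence $(\Delta-\frac12\sum\rho(k))/(\sigma\sqrt n)\Rightarrow\mathcal N(0,1)$ holds if $Q=o(n^{3/4})$. When $\bar\omega\ge\frac16$, it holds only in that case.

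Since $\int f_S/f_T\cdot\int f_T/f_S\ge1$, the last condition on $\bar\omega$ holds under at least one of the two hypotheses.

Formula (6) of [18] has $Q$ weights of a common sign, as for a likelihood evaluated on the training vector itself. With an independent test vector, the product of the two scores is of the same order and produces the weights of both signs in (3). The discrepancy is already present for white noise, where $\tilde f=f$ for all $n$.

The proof uses the classical expansion of the estimate in trees [14]. We bound its terms of every order uniformly in $Q$, and then show that a long partial sum is close to the global maximizer.

### 3.2. Toeplitz estimates

Let $\|\mathbf B\|_{(p)}=(n^{-1}\operatorname{Tr}|\mathbf B|^p)^{1/p}$. These norms obey Hölder's inequality, and $\|\mathbf K(u)\|_{(p)}\le\|u\|_p$ for $1\le p\le\infty$ [2]. Put
$$\Lambda_g(\lambda)=\sup\Big\{|v(\lambda)|^2:\ v\in\mathcal P,\ \int g|v|^2\le1\Big\}.$$
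This is the quadratic form of $\mathbf K(g)^{-1}$ at the vector $(e^{-2\pi it\lambda})_t$.

**Lemma 1:** (a) Let $u$ be real and smooth on each cell, with $|u|+|u'|/Q\le\alpha_j$ on cell $j$. Put $\alpha^2=Q^{-1}\sum\alpha_j^2$. Then its Fourier coefficients and its Toeplitz matrix satisfy
$$\sum_{|t|>N}|\hat u(t)|^2\le C\alpha^2\min(1,Q/N),\qquad \operatorname{Tr}[\mathbf K(u^2)-\mathbf K(u)^2]\le C\alpha^2Q\log m .$$

(b) For $1<p<\infty$ there is $\delta_p>0$ such that $\|\mathbf K(g)^{-1}Pv\|_p\le C_p\|v\|_p$ whenever $\|g-f\|_\infty\le\delta_p$ and $n$ is large.

(c) As $n\to\infty$ and $\|g-f\|_\infty\to0$, we have $g\Lambda_g/n\to1$ uniformly. If $g$ and $g+v$ are bounded and bounded away from zero, then
$$\operatorname{Tr}\phi\big(\mathbf K(g)^{-1}\mathbf K(v)\big)\le\int\phi(v/g)\,g\Lambda_g. \tag{4}$$

*Proof.* (a) We have $\|u\|_2\le\alpha$, and $\|u(\cdot+s)-u\|_2^2\le CQs\alpha^2$ for $0<s<1/Q$. For $N\ge Q$, average over $0<s<1/N$ and use Parseval's identity. This gives the first bound. The trace equals $\sum_t\min(|t|,n)|\hat u(t)|^2$, so the second bound follows by summing the first over $0\le N<n$.

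(b) By the Fejér-Riesz theorem, $f$ is a uniform limit of functions $|q|^{-2}$, where $q$ is a polynomial in $e^{2\pi i\lambda}$ without zeros in the closed unit disk. Let $P_{<0}$ and $P_{\ge n}$ retain the indicated frequencies. For $n\ge\deg q$ and $v\in\mathcal P$, a form of the formula of [10] reads
$$\mathbf K(|q|^{-2})^{-1}v=|q|^2v-qP_{<0}(\bar qv)-\bar qP_{\ge n}(qv). \tag{5}$$
Indeed, the right side lies in $\mathcal P$, and after division by $|q|^2$ its last two terms are orthogonal to $\mathcal P$. By the M. Riesz theorem, the operator (5) has $L^p$ norm at most $C_p\|q\|_\infty^2$. This bound stays fixed as $|q|^{-2}\to f$. Since $\mathbf K(g-|q|^{-2})$ has $L^p$ norm at most $C_p\|g-|q|^{-2}\|_\infty$, a Neumann series proves (b).

(c) By (5), $\mathbf K(|q|^{-2})^{-1}$ and $\mathbf K(|q|^2)$ differ only in two corner blocks of fixed size. Hence $\Lambda_{|q|^{-2}}=n|q|^2+O(1)$ for fixed $q$. The limit follows because $\Lambda_g$ is decreasing in $g$ and homogeneous of degree $-1$.

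Inequality (4) is Berezin's [4]. Take eigenvectors $v_i$ of $\mathbf K(g)^{-1}\mathbf K(v)$ that are orthonormal in $L^2(g)$. Apply Jensen's inequality to the eigenvalues $\int(v/g)g|v_i|^2$, and use $\sum|v_i|^2=\Lambda_g$. ∎

For piecewise polynomials of bounded degree, one may take $\alpha\le C\|u\|_2$ in (a). In particular,
$$\|\mathbf K(u)\|_{(2)}^2\ge\tfrac12\|u\|_2^2,\qquad u\in\mathcal V. \tag{6}$$

### 3.3. Approximation error

**Proposition 1:** For $g\in\mathcal F_\mu$ and $f'\in\{f,f^0\}$,
$$d(f',g)\ge\frac{cn\|g-f^0\|_2^2}{1+\|g-f^0\|_\infty^2}-Cn\|f'-f^0\|_2^2. \tag{7}$$
Moreover, $\|\tilde f-f\|_2\le C/Q$, $\|\tilde f-f\|_\infty\le CQ^{-1/2}$, and $\bar\ell^{(1)}=0$.

*Proof.* Put $\mathbf B(v)=\mathbf K(f')^{-1/2}\mathbf K(v)\mathbf K(f')^{-1/2}$. Then $d(f',g)\ge c\sum\min(b_i^2,1)$, where the $b_i$ are the eigenvalues of $\mathbf B(g-f')$. By the Hoffman-Wielandt inequality, we may replace them by the eigenvalues of $\mathbf B(g-f^0)$, at the cost of a factor two and the last term in (7). Now use (6) and
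$$\sum\min(b_i^2,1)\ge\frac{\sum b_i^2}{1+\max b_i^2}.$$

Next, $2d(f,\tilde f)\le D(f\|f^0)\le Cn/Q^2$. By (7) and (1), $z=\|\tilde f-f^0\|_2^2$ satisfies $z\le CQ^{-2}(1+Qz)$. So $z\le C/Q^2$ when $Q_0$ is large. Then (1) gives the uniform bound and shows that all coefficients of $\tilde f$ are positive. Hence the gradient vanishes. ∎

Put $\tilde{\mathbf K}=\mathbf K(\tilde f)$, and define
$$\mathbf M(u)=\tilde{\mathbf K}^{-1}\mathbf K(u^\circ),\qquad \Sigma=\tilde{\mathbf K}^{-1}\mathbf K(f),\qquad \Sigma_R=\tilde{\mathbf K}^{-1}\mathbf K(f_R).$$
Up to a constant,
$$n\ell(u)=-\mathbf x^\dagger(1+\mathbf M(u))^{-1}\tilde{\mathbf K}^{-1}\mathbf x-\log\det(1+\mathbf M(u)). \tag{8}$$

**Lemma 2:** Fix exponents $1<p_i<\infty$ with $\sum_{i=1}^r1/p_i\le1$. For all $u_i\in\mathcal V$,
$$\Big|n^{-1}\operatorname{Tr}\mathbf M(u_1)\cdots\mathbf M(u_r)-\int u_1\cdots u_r\Big|\le\eta\prod_i\|u_i\|_{p_i}.$$
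A fixed number of factors $\Sigma$ may be inserted in the trace. If $\sum1/p_i<1$, a factor $\Sigma_R$ may also be inserted, and it multiplies the integrand by $\omega$.

*Proof.* We have $\mathbf K(uv)-\mathbf K(u)\mathbf K(v)=Pu(1-P)vP$. The squared Hilbert-Schmidt norm of $(1-P)vP$ is the trace bounded in Lemma 1(a). Since $\|u^\circ-\tilde fu\|_2\le\eta\|u\|_2$, we obtain, for $p=p'=2$,
$$\|\mathbf M(u)-\mathbf K(u)\|_{(p)}\le\eta\|u\|_p,\qquad \|\mathbf K(uv)-\mathbf K(u)\mathbf K(v)\|_{(s)}\le\eta\|u\|_p\|v\|_{p'}. \tag{9}$$
Here $1/s=1/p+1/p'$. The first bound is for splines, and the second is for piecewise polynomials of bounded degree.

With $C$ in place of $\eta$, both bounds hold for all $p,p',s\in[1,\infty]$ related in this way. The $L^p$ norms on these spaces are uniformly equivalent to normalized $\ell^p$ norms of coefficients. Linear and bilinear complex interpolation [5] therefore give (9) whenever $1<p,p'<\infty$ and $s\ge1$. Iterate (9) and use $\operatorname{Tr}\mathbf K(u)=n\int u$.

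Finally, $\Sigma-1$ and $\Sigma_R-\mathbf M(\sum\omega(\lambda_k)\psi_k)$ have operator norm $O(Q^{-1/2})$. ∎

From (8),
$$\langle u,Iu\rangle=n^{-1}\operatorname{Tr}(\mathbf M(u)\Sigma)^2,\qquad \langle u,Ju\rangle=n^{-1}\operatorname{Tr}\mathbf M(u)^2(2\Sigma-1).$$
Lemma 2, duality and Proposition 1 give, for each $1<p<\infty$,
$$\|J-1\|_{L^p\to L^p}=\eta,\qquad \|I-J\|_{L^2\to L^2}\le CQ^{-1/2},\qquad |\langle u,(I-J)u\rangle|\le CQ^{-1}\|u\|_4^2. \tag{10}$$
Thus $\frac12\le\zeta(k)\le2$, and $J^{-1}$ is uniformly bounded on every such $L^p$. For large $Q$ this follows from (10). For bounded $Q$ it follows from the case $p=2$ and equivalence of norms.

### 3.4. Moments of the expansion

Let $h(t)=\sum_{j\ge1}t^jh_j$ be the formal solution of $\nabla\bar\ell(h)+t\nabla(\ell-\bar\ell)(h)=0$, that is, of
$$Jh=\sum_{r\ge2}\frac1{r!}\bar\ell^{(r+1)}[h,\dots,h,\cdot]+t\sum_{r\ge0}\frac1{r!}\xi^{(r+1)}[h,\dots,h,\cdot]. \tag{11}$$
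In particular $h_1=J^{-1}\xi^{(1)}$. With $F_t=\bar\ell_R+t(\ell_R-\bar\ell_R)$, let $\Delta_j$ be the coefficient of $t^j$ in $n[F_t(h(t))-F_t(0)]$.

Consider finite trees in which each vertex of degree $r$ carries one of the forms
$$\bar\ell^{(r)},\quad \bar\ell_R^{(r)},\quad \xi^{(r)},\quad \xi_R^{(r)},\quad \int u_1\cdots u_r .$$
The value of a tree is obtained by contracting the forms with $J^{-1}$ along every edge. Its *order* is the number of random vertices. A *branch* is a tree with one free edge, and its value lies in $\mathcal V$. By (11), $h_j$ is a fixed finite linear combination of branches of order $j$. Likewise $\Delta_j/n$ is a fixed finite linear combination of trees of order $j$.

We compare these with a *local model*. In it $J=1$ and
$$\bar\ell(u)=-\int\Big[\frac1{1+u}+\log(1+u)\Big],\quad \bar\ell_R(u)=-\int\Big[\frac\omega{1+u}+\log(1+u)\Big],\quad (\ell-\bar\ell)(u)=-\int\frac{d\Gamma}{1+u}.$$
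Here $\Gamma$ is a centered gamma random measure. For $b\ge2$, the joint cumulant of $\int u_1d\Gamma,\dots,\int u_bd\Gamma$ is $(b-1)!\,n^{1-b}\int u_1\cdots u_b$.

**Lemma 3:** Let $Z_1,\dots,Z_s$ be the values of fixed trees of positive orders, with total order $j$. The joint cumulant of $nZ_1,\dots,nZ_s$ is a sum over those partitions of the random vertices that have no singletons and connect the trees. A partition with $b$ blocks contributes
$$O(nm^{-\beta}),\qquad \beta=j-b-s+1\ge0.$$
If no $\xi_R^{(r)}$ occurs, the contribution differs from that in the local model by $\eta nm^{-\beta}$.

*Proof.* The sum over connecting partitions is the usual formula for cumulants of products [14]. Singletons contribute zero, as do blocks that mix $\mathbf x$ and $\mathbf R$.

The joint cumulant of $a\ge2$ forms $\mathbf x^\dagger\mathbf A_i\mathbf x$ is the sum of $\operatorname{Tr}\prod_i\mathbf A_i\mathbf K(f)$ over the $(a-1)!$ cyclic orders. By (8), a block of size $a$ thus gives $n^{1-a}$ times a deterministic form, made of normalized traces of products of $\mathbf M(u_i)$ and $\Sigma$ or $\Sigma_R$.

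Merge each block into one vertex. We obtain $n^{b-j}$ times the value of a connected multigraph with $\beta$ independent cycles. Every vertex form is bounded by $C\prod\|u_i\|_{p_i}$ when $\sum1/p_i<1$.

Choose a spanning tree and cut the other $\beta$ edges. Insert into both ends of a cut edge $e$ the same Gaussian spline $\gamma_e$ with covariance $J^{-1}$, independently for different edges. Taking expectations restores the contractions. By (1), $E\gamma_e(\lambda)^2\le CQ$. Hence all moments of $Q^{-1/2}\|\gamma_e\|_p$ are bounded for each finite $p$.

Root the spanning tree, and take $p$ larger than the total number of vertices and cut ends. A subtree containing $i$ vertices and cut ends in all passes to its parent a spline whose $L^{p/i}$ norm is at most $C\prod\|\gamma_e\|_p$, the product being over its cut ends. This follows by induction: test the top vertex against the exponent conjugate to $p/i$, so that the reciprocal exponents sum to $1-1/p$, and use the boundedness of $\Pi$ and $J^{-1}$.

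The multigraph therefore has value $O(Q^\beta)$, and $n^sn^{b-j}Q^\beta=nm^{-\beta}$.

For the comparison, replace the vertex forms, the operators $J^{-1}$ and the splines $\gamma_e$ by their local versions, one at a time. Lemma 2 and (10) give a factor $\eta$ for the first two kinds of replacement. For the third, write $\gamma_e=J^{-1/2}\gamma_e^0$ with $\gamma_e^0$ standard Gaussian in $\mathcal V$, and note that $E(\gamma_e-\gamma_e^0)(\lambda)^2\le\eta Q$. ∎

Every block has at least two elements. So for a tree $Z$ or a branch $v$ of order $j\ge1$, and for even $p$,
$$EZ=O(m^{-\lceil j/2\rceil}),\qquad \operatorname{Var}(nZ)=O(nm^{1-j}),\qquad E\|v\|_p^p=O(m^{-jp/2}). \tag{12}$$
The last bound holds because $\int v^p$ is a tree of order $jp$.

### 3.5. The global maximizer

**Proposition 2:** Let $\hat f$ maximize the likelihood over $\mathcal B_\mu$, and let $k=\lceil12/\varepsilon\rceil$. Then
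$$E\Big|\Delta-\sum_{j=1}^k\Delta_j\Big|=O(1/n).$$

*Proof.* Put $\tau=1/k$, $p=4k$, $h_*=h_1+\dots+h_k$ and $g_*=\tilde f+h_*^\circ$. Note that $m\ge n^{12\tau}$.

*Step 1: an approximate root.* By (12) and Markov's inequality, the following holds outside an event of probability $O(n^{-4})$. We have $\|\mathbf x\|_p,\|\mathbf R\|_p\le n^{1/2+\tau}$, and each of the finitely many branches used below has $L^p$ norm at most $n^\tau m^{-j/2}$, where $j$ is its order. Then
$$\|h_*\|_p\le Cn^{-5\tau},\qquad \|h_*\|_\infty\le Cn^{-4\tau},\qquad g_*\in\mathcal B_\mu .$$

On the segment from $0$ to $h_*$, Lemma 1(b) and Hölder's inequality give
$$|D^r\ell[u_1,\dots,u_r]|\le Cn^{2\tau}\prod\|u_i\|_{p_i}\qquad\text{if }\ \sum 1/p_i+2/p\le1. \tag{13}$$
The same bound holds for $\ell_R$.

Expand $\nabla\ell(h_*)$ about zero through degree $k$. By (13), the remainder has $L^2$ norm at most $Cn^{2\tau}\|h_*\|_p^{k+1}\le Cn^{-5}$. In the Taylor polynomial, the terms of order at most $k$ cancel by (11). The other terms are $J$ applied to branches of order above $k$. Hence
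$$\|\nabla\ell(h_*)\|_2\le Cn^{-5}. \tag{14}$$

*Step 2: a global inequality.* Let $g=\tilde f+u^\circ$ be any element of $\mathcal B_\mu$, and put $v=g-g_*$ and $y_*=\mathbf K(g_*)^{-1}\mathbf x$. The resolvent identity gives
$$n\big[\ell(u)-\ell(h_*)-\langle\nabla\ell(h_*),u-h_*\rangle\big]=-\|\mathbf K(g)^{-1/2}P(vy_*)\|_2^2+\operatorname{Tr}\phi\big(\mathbf K(g_*)^{-1}\mathbf K(v)\big). \tag{15}$$

Put $y=\tilde{\mathbf K}^{-1}\mathbf x$. Then $y_*-y=-\mathbf K(g_*)^{-1}P(h_*^\circ y)$. Lemma 1(b) and Nikolskii's inequality $\|\cdot\|_\infty\le Cn^{1/p}\|\cdot\|_p$ on $\mathcal P$ give $\|y_*-y\|_\infty\le\eta\sqrt n$. Replacing $y_*$ by $y$ therefore changes the norm in (15) by at most $\eta\sqrt n\|v\|_2$.

With $z=v/g$, orthogonal projection onto $\mathcal P$ in $L^2(g)$ yields
$$\|\mathbf K(g)^{-1/2}P(vy)\|_2^2=\int g|zy|^2-\min_{q\in\mathcal P}\int g|zy-q|^2. \tag{16}$$
We bound both terms, uniformly in $g$, outside another event of probability $O(n^{-4})$.

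For the first term, Lemma 1(c) gives $E|y(\lambda)|^2=(1+\eta)n/f(\lambda)$ uniformly. Split each cell into $\lceil\sqrt m\rceil$ equal intervals. The integral of $|y|^2$ over one interval is a nonnegative Gaussian quadratic form with bounded eigenvalues and mean of order $\sqrt m$. By Bernstein's inequality, its relative deviation exceeds $m^{-1/8}$ with probability at most $2e^{-cm^{1/4}}$. On each interval, $v^2/g$ oscillates by at most $Cm^{-1/2}$ times the maximum of $v^2$ on the cell. A union bound over the intervals gives
$$\int g|zy|^2\ge n\int\frac{v^2}{gf}-\eta n\|v\|_2^2 .$$

For the second term, let $N=\lceil n/\sqrt m\rceil$. Write $y=y'+y''$, where $y''$ retains the first $N$ and last $N$ coordinates. Gaussian tail bounds on a grid of $Cn$ frequencies give $\|y'\|_\infty^2\le Cn\log n$ and $\|y''\|_\infty^2\le CN\log n$.

Let $z_N$ be the Fourier sum of $z$ over $|t|\le N$, so that $z_Ny'\in\mathcal P$. Since $g\in\mathcal B_\mu$, Lemma 1(a) applies to $z$ with $\alpha\le C\|v\|_2$. The minimum in (16) is therefore at most
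$$C\|z-z_N\|_2^2\|y'\|_\infty^2+C\|z\|_2^2\|y''\|_\infty^2\le Cnm^{-1/2}\log n\,\|v\|_2^2 .$$

Now put $b=v/g_*$ and bound the trace in (15) by Lemma 1(c). The right side of (15) is at most
$$-n\int\Big[\frac{b^2}{1+b}-\phi(b)\Big]+\eta n\|v\|_2^2 .$$
The integrand equals $\log(1+b)-b/(1+b)$. It is at least $cb^2$, because $b$ stays in a compact subset of $(-1,\infty)$. For large $Q_0$ we conclude that, throughout $\mathcal B_\mu$,
$$\ell(u)-\ell(h_*)\le\langle\nabla\ell(h_*),u-h_*\rangle-c\|u-h_*\|_2^2 .$$

*Step 3: conclusion.* Write $\hat f=\tilde f+\hat h^\circ$. The last inequality and (14) give $\|\hat h-h_*\|_2\le Cn^{-5}$. Hence $|\ell_R(\hat h)-\ell_R(h_*)|\le Cn^{-4}$.

Expand $n[\ell_R(h_*)-\ell_R(0)]$ through degree $k$. The result is $\sum_{j\le k}\Delta_j$, plus $n$ times finitely many trees of order above $k$, plus a remainder that is $O(n^{-4})$ by (13). The extra trees have second moments $O(n^{-12})$ by (12).

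Finally, $E\Delta^2$ and $E\Delta_j^2$ are $O(n^2)$. By the Cauchy-Schwarz inequality, the exceptional events contribute $O(1/n)$. ∎

### 3.6. Proof of Theorem 1

*The term of order $Q^2/n$.* We first show that
$$\sum_{j=3}^kE\Delta_j=-(\kappa+\eta)Q^2/n. \tag{17}$$
By Lemma 3, up to $\eta nm^{-2}$, only the single block in order three and the pairings in order four contribute. They may be evaluated in the local model. Trees containing $\xi_R^{(r)}$ contain it once and have mean zero.

In the local model,
$$\bar\ell_R(h)-\bar\ell_R(0)=-\sum_{r\ge1}(-1)^r\int(\omega-1/r)h^r. \tag{18}$$
Each contribution is affine in $\omega$, with Lipschitz constant $Cnm^{-2}$ in the uniform norm. It is also invariant under translation of $\omega$ by $1/Q$. The average of these translates tends uniformly to $\bar\omega$, so we may replace $\omega$ by $\bar\omega$.

Here $h_1=\Pi\Gamma$, and the measure $d\nu=d\Gamma-h_1d\lambda$ annihilates $\mathcal V$. Equation (11) becomes $\Pi[(t\Gamma-h)/(1+h)^2]=0$, which gives
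$$h_2=-2\Pi(h_1\nu),\qquad h_3=\Pi[2h_1h_2+(3h_1^2-2h_2)\nu],$$
$$h_4=\Pi[2h_1h_3+2h_2^2-3h_1^2h_2+(6h_1h_2-2h_3-4h_1^3)\nu].$$

Put $Y=\int h_1^2d\nu$ and $Z=\int h_2^2=-2\int h_1h_2\,d\nu$. In order three, $\int h_1h_2=-2Y$ and $\int h_3=-Y$. The third cumulant of $\Gamma$ gives
$$E\int h_1^3=2B/m^2,\qquad EY=2(A-B)/m^2 .$$

The pairings in order four are computed as if $\Gamma$ were Gaussian white noise. Then $h_1$ and $\nu$ are independent, with covariances $\Pi/n$ and $(1-\Pi)/n$, so terms odd in $\nu$ have mean zero. Modulo such terms, $\int h_1h_3$ and $\int h_4$ both equal $Z$, and $\int h_1^2h_2$ vanishes. In this Gaussian computation,
$$EZ=4(A-B)/m^2,\qquad E\int h_1^4=3A/m^2 .$$
The results are collected below.

| $r$ | Terms of orders three and four in $\int h^r$ | $m^2\times$ contribution to the mean |
|---|---|---|
| 1 | $-Y+Z$ | $2(A-B)$ |
| 2 | $-4Y+3Z$ | $4(A-B)$ |
| 3 | $\int h_1^3$ | $2B$ |
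| 4 | $\int h_1^4$ | $3A$ |

The sum of the last column with weights $(-1)^r(\bar\omega-1/r)$ is $\kappa$. With (18), this proves (17).

*Parts (i) and (ii).* When $f_R=f$, we have $\Delta_1=0$ and
$$\Delta_2=n\langle\xi_R^{(1)},J^{-1}\xi^{(1)}\rangle-\frac n2\langle\xi^{(1)},J^{-1}\xi^{(1)}\rangle .$$
Proposition 2 and (12) give $\Delta-E\Delta=\Delta_2-E\Delta_2+O_P(\sqrt{Q/m})$.

Replace the two scores by independent Gaussian vectors with covariance $I/n$. Then $\Delta_2$ becomes $\sum\zeta(k)(U_kV_k-V_k^2/2)$, with independent standard normal $U_k,V_k$. The form $2UV-V^2$ has eigenvalues $(-1\pm\sqrt5)/2$, so this variable has the law of $W$.

In any cumulant of $\Delta_2$, the pairings give exactly the corresponding cumulant of $W$. All other partitions have $\beta\ge2$ and contribute $O(Q/m)$. Hence the differences between the cumulants of $(\Delta_2-E\Delta_2)/\sqrt Q$ and $(W-EW)/\sqrt Q$ tend to zero.

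Every subsequence has a further subsequence on which either $Q\to\infty$, or $Q$ is constant and the $\zeta(k)$ converge. In the first case $\max_k|\zeta(k)-1|\to0$ by (10), and the limit law is $\mathcal N(0,\frac32)$. In the second case it is a centered finite combination of chi-square variables. Both laws are continuous and determined by their moments. This proves (i).

Next, $E\Delta_2=-\frac12\sum\zeta(k)=EW$, so (17) gives the mean in (ii). For a Gaussian spline $\gamma$ with covariance $J^{-1}$, (10) gives
$$\sum\zeta(k)-Q=E\langle\gamma,(I-J)\gamma\rangle=O(1).$$
Finally,
$$(E\Delta-EW)/\sqrt Q=-(\kappa+\eta)Q^{3/2}/n.$$
If $Q=o(n^{2/3})$, this shift vanishes. Otherwise it stays away from zero along a subsequence on which $Q\to\infty$. Both centered laws have the same normal limit there, so the distance between $\Delta$ and $W$ does not tend to zero.

*Parts (iii) and (iv).* By Lemma 2 and (10), $\|w-(\omega-1)\|_2=\eta$. This gives the formula for $\sigma^2$, and $\sigma^2\ge c$ for large $Q_0$. The variable $\Delta_1=n\langle w,\xi^{(1)}\rangle$ has mean zero, variance $n\sigma^2$, and all cumulants $O(n)$ by Lemma 3. For $j\ge2$, $\operatorname{Var}\Delta_j=O(Q)=o(n)$. This proves (iii).

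For the mean, we have
$$E\Delta_2=\tfrac12\sum\rho(k)+nE\langle w,Jh_2\rangle .$$
Lemma 3 and the periodicity of $\Pi(\lambda,\lambda)$ give
$$\sum\rho(k)=nE\bar\ell_R^{(2)}[h_1,h_1]=\int(1-2\omega)\Pi(\lambda,\lambda)+\eta Q=(1-2\bar\omega+\eta)Q .$$

By (11), $\langle w,Jh_2\rangle=\xi^{(2)}[h_1,w]+\frac12\bar\ell^{(3)}[h_1,h_1,w]$. Let $G$ be the symmetric operator on $\mathcal V$ with $\langle u,Gu\rangle=n^{-1}\operatorname{Tr}\mathbf M(w)\mathbf M(u)^2$. Its norm is at most $C\|w\|_\infty$. Compute both expectations from (8), and replace $\Sigma$ by the identity using $\|\Sigma-1\|\le CQ^{-1/2}$. This gives
$$nE\langle w,Jh_2\rangle=-2\operatorname{Tr}GJ^{-1}+2\operatorname{Tr}GJ^{-1}IJ^{-1}+O(\sqrt Q\|w\|_\infty).$$
By (10), the whole right side is $O(\sqrt Q\|w\|_\infty)$.

The spline $w$ is bounded in every $L^p$ with $p<\infty$, so $\|w\|_\infty\le CQ^{\varepsilon/2}$ by (1). With (17), this gives the mean in (iv). Since $Q^{(1+\varepsilon)/2}=o(\sqrt n)$, the last assertions follow from (iii) and the bounds on $\kappa$. ∎

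## 4. CLASSIFICATION PERFORMANCE

In [18], the error exponents are derived by treating the estimation errors as deterministic shifts. The average error also depends on rare training vectors, which a limit law does not describe. Let $P_e$ be the error probability for equal priors, averaged over $\mathbf R$, $\mathbf S$ and $\mathbf T$.

**Theorem 2:** Under the assumptions of Section 2, the following holds for large $n$.

(i) If the estimates are sought in $\mathcal B_\mu$, then $P_e\le e^{-cn}$.

(ii) If they are sought in $\mathcal F_\mu$ and $Q^2\log n=o(n)$, then they belong to $\mathcal B_\mu$ with probability at least $1-e^{-cn/Q}$, and
$$\exp\Big(-\frac{Cn\log Q}Q\Big)\le P_e\le\exp\Big(-\frac{cn}Q\Big). \tag{19}$$

By the first statement in (ii), the approximation of $\Delta$ by $W$ and the normal limit in Theorem 1(iv) also hold for the estimates over $\mathcal F_\mu$ when $Q^2\log n=o(n)$.

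For the choice $Q\asymp n^{1/(2L+1)}$ of [18], (19) shows that $-\log P_e$ is of order $n^{2L/(2L+1)}$, up to a logarithm. Any fixed $Q\ge Q_0$ is therefore eventually better.

The proof uses the affinity argument for discretized likelihoods, as in [3].

**Lemma 4:** Let $\hat f$ maximize the likelihood over $\mathcal F_\mu$ or over $\mathcal B_\mu$. Suppose that the training vector has a spectral density $g$ in the same set, with $\underline a/2\le\int g\le\overline a$. Then, for $t>0$ and large $n$,
$$\Pr\nolimits_g\{d(g,\hat f)\ge4Q\log n+t\}\le e^{-t}+Ce^{-n}.$$

*Proof.* The Turán-Nazarov inequality [16] states that $\sum|v_t|\le(C/|E|)^{n-1}\sup_E|v|$ for $v\in\mathcal P$ and any set $E$ of positive measure. Take an interval of length $c/Q$ on which $\psi_k\ge c$. Let $E$ be the part of it where $|v|^2$ is at most twice its average over the interval. This gives $\mathbf K(\psi_k)\succeq(CQ)^{-2n}\succeq e^{-n^2}$.

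The maximizer over $\mathcal F_\mu$ is stationary under scaling, so $\mathbf x^\dagger\mathbf K(\hat f)^{-1}\mathbf x=n$. Its largest coefficient thus lies between $\|\mathbf x\|_2^2/n$ and $e^{n^2}\|\mathbf x\|_2^2/n$. Outside an event of probability $Ce^{-n}$, we have $e^{-n}\le\|\mathbf x\|_2^2\le ne^n$. Then all coefficients are at most $e^{2n^2}$, and $\mathbf K(\hat f)\succeq e^{-2n^2}$. These bounds hold trivially on $\mathcal B_\mu$.

Round the coefficients up to the grid $\{e^{j/n}:|j|\le3n^3\}$. The resulting spline $g'$ satisfies
$$\mathbf K(\hat f)\preceq\mathbf K(g')\preceq e^{2/n}\mathbf K(\hat f).$$
Hence $l_{\mathbf x}(g')\ge l_{\mathbf x}(g)-2$ and $d(g,g')\ge d(g,\hat f)-1$.

For a fixed $g'$, apply Markov's inequality to the square root of the likelihood ratio. It shows that $l_{\mathbf x}(g')\ge l_{\mathbf x}(g)-2$ has probability at most $e^{1-d(g,g')}$. Sum over the at most $(7n^3)^Q$ grid points. ∎

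*Proof of Theorem 2. Upper bounds.* Let $b_i$ be the eigenvalues of $\mathbf K(f^0)^{-1}\mathbf K(f-f^0)$. For every event $\mathcal E$, the Cauchy-Schwarz inequality gives
$$\Pr\nolimits_f(\mathcal E)^2\le\Pr\nolimits_{f^0}(\mathcal E)\prod_i(1-b_i^2)^{-1}\le e^{Cn/Q^2}\Pr\nolimits_{f^0}(\mathcal E).$$

Fix a small $\delta>0$ and combine this with Lemma 4 and (7), taking $Q_0$ large. In case (i), $\|\hat f-f^0\|_2\le\delta$ with probability at least $1-e^{-cn}$. In case (ii), $Q\log n=o(m)$, and (1) gives $\|\hat f-f^0\|_\infty\le\delta$ with probability at least $1-e^{-cm}$. The latter bound implies $\hat f\in\mathcal B_\mu$.

Condition on training vectors for which these bounds hold. The function $g\mapsto El_{\mathbf R}(g)$ is $Cn$-Lipschitz in $L^2$ on $\{\underline a\le g\le\overline a\}$. Under $H_1$, therefore,
$$E\hat l\ge D(f_S\|f_T)-Cn(\delta+1/Q)\ge cn.$$
Up to a constant, $\hat l$ is a quadratic form in $\mathbf R$ with bounded operator norm. Bernstein's inequality bounds the conditional error by $e^{-cn}$. The argument under $H_2$ is the same.

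*Lower bound.* We change the training law so that the estimate has a narrow, deep notch. Let $\theta=\theta_0/Q$, where the small constant $\theta_0$ is chosen below. Fix a cell $\mathcal C$. Obtain $g$ from $f_S^0$ by setting to $\theta$ the coefficients of the $L$ splines active on $\mathcal C$.

Then $g=\theta$ on $\mathcal C$, $g\ge\theta$ everywhere, and $g=f_S^0$ outside $2L-1$ cells. Lemma 1(c) gives
$$D(g\|f_S)\le2n\int\phi(g/f_S-1)\le Cm\log(1/\theta). \tag{20}$$

The eigenvalues $s_i\in[0,1]$ of $\mathbf K(1_{\mathcal C})$ sum to $m$, and $\sum s_i(1-s_i)\le C\log m$ by Lemma 1(a). Those below $1-\theta$ sum to at most $C\theta^{-1}\log m=o(m)$. So at least $m/2$ of them are at least $1-\theta$. Since $g\le\theta+\overline a(1-1_{\mathcal C})$, the quadratic form of $\mathbf K(g)$ is at most $C\theta$ on the unit vectors of a subspace of dimension at least $m/2$.

Now let $\mathbf S$ have density $g$, while $\mathbf T$ and $\mathbf R$ keep their laws under $H_1$. By Lemma 4, $d(g,\hat f_S)\le5Q\log n=o(m)$ with probability tending to one. On this event, $\mathbf K(\hat f_S)\preceq2\mathbf K(g)$ on a subspace of codimension $o(m)$. By the minimax principle, at least $m/3$ of the eigenvalues $t_i$ of $\mathbf K(\hat f_S)^{-1}\mathbf K(f_S)$ exceed $c/\theta$.

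Given $\mathbf S$,
$$l_{\mathbf R}(f_S)-l_{\mathbf R}(\hat f_S)=\sum_i[(t_i-1)X_i-\log t_i],$$
with independent standard exponential variables $X_i$. The mean is
$$M=\sum\phi(t_i-1)\ge cm/\theta=cn/\theta_0,$$
and the variance is $\sum(t_i-1)^2\le C(M+M^2)$. By the Paley-Zygmund inequality, the difference exceeds $M/2$ with probability at least an absolute constant $c_1>0$.

On the other hand, with probability tending to one, $\hat f_T\in\mathcal B_\mu$ and $\|\mathbf R\|_2^2\le Cn$. Then $l_{\mathbf R}(f_S)-l_{\mathbf R}(\hat f_T)\le C_1n$, with $C_1$ independent of $\theta_0$. Choose $\theta_0$ so small that $M/2>C_1n$. Under the changed law, $\hat l<0$ then has probability at least $c_1/2$.

The data processing inequality for relative entropy gives
$$\Pr\{\hat l<0\mid H_1\}\ge\exp\Big(-\frac2{c_1}\big[D(g\|f_S)+\log2\big]\Big).$$
Together with (20), this proves (19). ∎

## 5. SUMMARY

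For positive periodic spectra with square integrable derivatives, and spline coefficients in a fixed positive interval, we obtained the laws and the means of both estimation errors for $Q_0\le Q\le n^{1-\varepsilon}$. An explicit term of order $Q^2/n$ ends the validity of the fixed-dimension approximations at $n^{2/3}$ under the true class, and at $n^{3/4}$ under the other class when $\bar\omega\ge\frac16$. The bounds on the coefficients also secure an exponentially small probability of error. Without them, every growing sieve with $Q^2\log n=o(n)$ has error exponent zero.

Two questions are not settled here: the behavior of the maximizer over $\mathcal F_\mu$ for larger $Q$, and whether the factor $\log Q$ in (19) is needed.
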